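\documentclass[12pt]{article}

\usepackage{times,amsmath,amsfonts,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\appref}[1]{Appendix~\ref{ap:#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\algref}[1]{Alg.~\ref{alg:#1}}
\newcommand{\secref}[1]{Section~\ref{sec:#1}}
\newcommand{\thmref}[1]{Theorem~\ref{thm:#1}}
\newcommand{\lemref}[1]{Lemma~\ref{lem:#1}}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
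\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\refresh}{\mathsf{Refresh}}
\newcommand{\batch}{\mathsf{batch}}
\newcommand{\adrop}{\cA_{\mathrm{drop}}}
\newcommand{\err}{\mathrm{err}}

\title{Interactive Algorithms:\\ Streams Are as Powerful as Fault-Tolerant Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a stream must be in order to do the work of a pool. A pool algorithm sees $m$ i.i.d.\ elements and adaptively requests the responses of $q$ of them. A stream algorithm must decide on each element when it arrives. Sabato and Hess showed that emulating a general pool algorithm takes a stream whose length is exponential in $q$. We show that this cost collapses if each request of the pool algorithm goes unanswered with some fixed probability, however small. Every pool algorithm can then be emulated, to any fixed accuracy in total variation, with a stream of length $m^{O(\log q)}$ and $1.01q$ selections. The order of the exponent is optimal. The emulation is black-box, and assumes nothing about the source distribution or the responses. A converse also holds, so up to a quasi-polynomial change in the number of observed elements, streams solve the same tasks as fault-tolerant pools. For active learning, it follows that with any hypothesis class and any marginal, a quasi-polynomial stream matches the label complexity that a pool attains under slightly more label noise.
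\end{abstract}

\section{Introduction}

An interactive algorithm is shown candidate elements, chooses some of them, and learns a response for each one that it chooses. Active learning is the standard example, and sensor placement and viral marketing are others \citep{GolovinKr11}. In the \emph{pool-based} setting \citep{LewisGa94}, the algorithm has all the candidates before it and approaches them in whatever order it likes. In the \emph{stream-based} setting \citep{CohnAtLa94}, the candidates pass by one at a time, and a candidate that is not chosen on the spot is lost. A survey that draws its participants from a registry works with a pool, while a survey of the visitors to a website works with a stream.

\citet{SabatoHe16} asked what it costs to run a given pool algorithm on a stream, when the elements are drawn i.i.d.\ from an unknown distribution. Their aim was to carry successful pool methods over to streams without having to understand why they succeed. They achieved this with a short stream for algorithms that greedily maximize a utility function. For general algorithms their answer was negative. If the pool has $m$ elements and $q \ll m$ of them are chosen, then a stream of expected length $m^{\Theta(q)}$ is sufficient, and sometimes necessary, for an exact emulation with $q$ selections. They left open whether a weaker notion of equivalence allows shorter streams.

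Allowing a small error in total variation and some extra selections does not remove the exponential cost (see \secref{lower}). We show that one more relaxation does. Suppose that each request of the pool algorithm goes unanswered with probability $\delta$, independently of everything else. We call this a \emph{dropout}. In a survey, dropouts are part of the problem to begin with. In other applications, one would hesitate to rely on an algorithm that breaks down when a random one percent of its requests are lost.

Our main result, \thmref{main}, is that every pool algorithm that runs with dropouts can be emulated on a stream, within total variation distance $\epsilon$, using $1.01q$ selections and
\[
(m/\epsilon)^{O(k)} \text{ observed elements, where } k = \ceil{\frac{\log(6q^3/\epsilon)}{\log(1/(1-\delta))}}.
\]
For fixed $\delta$ and $\epsilon$, the stream length thus falls from $m^{\Theta(q)}$ to $m^{O(\log q)}$. The pool algorithm may be fully adaptive, and each of its choices may depend on the whole pool. The distribution is unknown, and the elements and the responses may come from any domain. We prove that an exponent of order $k$ is necessary. If the pool algorithm tolerates a constant fraction of adversarial dropouts, then a polynomial stream suffices. In the other direction, every stream algorithm can be made to tolerate random dropouts. Together, these results characterize the power of quasi-polynomial streams as that of fault-tolerant pools. Our bounds concern the numbers of observed and selected elements. The emulation is not computationally efficient.

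In active learning, earlier bounds for the two settings concern specific problems \citep[e.g.,][]{CamilleriXiFaJaJa21}, or minimax rates with unlimited unlabeled data \citep{HannekeYa15}. In the realizable case, the splitting index of \citet{Dasgupta05} accounts for unlabeled data as well, with a gap of about the VC dimension between the upper and lower bounds on labels. \citet{SabatoHe18} refine their comparison for binary classification, and also study streams that are known in advance. A dropout can be turned into label noise, so our theorem converts any pool learner that tolerates a little noise into a stream learner with nearly the same number of labels. No parameter of the hypothesis class enters the overhead.

The proof borrows several ideas. From \citet{SabatoHe16} we take the idea of redrawing the unselected part of the pool until the needed element is the last one observed. Our redrawing step is a Gibbs move with several candidates per coordinate, as in \citet{Neal03}. We handle adaptivity by fixing sets of coordinates that have become too predictable, as in presampling \citep{Unruh07,CorettiDoGuSt18} and in density-restoring partitions \citep{GoosPiWa17}. The central step is a peeling argument, which finds an order of selection in which every element that is hard to obtain is a dropout. It was suggested by the theorem that a random sample of a matroid with many disjoint bases contains a basis \citep{Karger98,CalinescuChVo09}. A result of a similar flavor is due to \citet{BlancVa24}, who show that subsampling removes the advantage of an adversary that sees a whole sample before corrupting it. Their setting has no interaction, and it keeps a polynomially small part of the sample, whereas we keep all but a $\delta$ fraction of the requests.

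\secref{def} gives the definitions, and \secref{simple} the simple direction, from streams to fault-tolerant pools. \secref{tools} develops our tools and applies them to adversarial dropouts. \secref{main} contains the main algorithm and the lower bound, and \secref{active} treats active learning. \secref{conclusion} lists open problems. Proofs that are omitted from the text appear in \appref{proofs}.

\section{Definitions}\label{sec:def}

We write $[m] = \{1,\ldots,m\}$, and $x_F$ for the restriction of a vector $x$ to a set of indices $F$. The sets $F \cup \{i\}$ and $F \setminus \{i\}$ are written $F+i$ and $F-i$. Logarithms are natural. The domain of elements $\cX$ and the domain of responses $\cY$ are standard Borel spaces, and all sets and algorithms are measurable. The source distribution $\cD$ over $\cX \times \cY$ is not known to the algorithms. Its marginal on $\cX$ is denoted $\mu$.

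A \emph{pool algorithm} $\cA_p$ with pool size $m$ and budget $q \le m$ receives a pool $x \in \cX^m$ and a random seed. Each index $i \in [m]$ has a hidden \emph{answer} $a_i \in \cY \cup \{\bot\}$. The algorithm requests $q$ distinct indices, and learns the answer to each request before making the next. Under \emph{dropout rate} $\delta$, the pairs $(x_i,y_i)$ are drawn i.i.d.\ from $\cD$, and independently for each $i$ we have $a_i = \bot$ with probability $\delta$ and $a_i = y_i$ otherwise. The usual pool setting is $\delta = 0$. The \emph{transcript} of a run consists of the pool, the seed, the requests and their answers. The output of $\cA_p$ can be any function of the transcript, such as the set of answered pairs or a classifier.

A \emph{stream algorithm} interacts with an infinite i.i.d.\ sequence of pairs from $\cD$. It observes the elements one at a time. It can \emph{select} an element, and learn its response, only before it observes the next one. It may remember everything that it has observed. Unless we say otherwise, its selections are always answered.

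\begin{definition}\label{def:emulate}
A stream algorithm \emph{$(\delta,\epsilon)$-emulates} $\cA_p$ if the following hold for every $\cD$.
\begin{enumerate}[nosep]
\item It either declares failure or outputs a transcript. The pool in this transcript is taken from $m$ distinct positions of the stream, and every answer other than $\bot$ was obtained by selecting the corresponding element.
\item Its output is within total variation distance $\epsilon$ of the transcript of $\cA_p$ under dropout rate $\delta$.
\end{enumerate}
\end{definition}

\section{Stream algorithms tolerate dropouts}\label{sec:simple}

A stream algorithm that gets no answer can act as if the element had never arrived. This gives the following simple result, which is proved in \appref{proofs}.

\begin{theorem}\label{thm:simple}
Let $\cA_s$ be a stream algorithm that observes at most $n$ elements and selects at most $L \le n$ of them, and let $\delta,\epsilon \in (0,1)$. There is a stream algorithm whose output, when each of its selections is unanswered with probability $\delta$, is within total variation distance $\epsilon$ of the output of $\cA_s$ without dropouts. The numbers of elements that it observes and selects are at most
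\[
n' = \ceil{\frac{2n+8\log(2/\epsilon)}{1-\delta}} \quad\text{and}\quad L' = \ceil{\frac{2L+8\log(2/\epsilon)}{1-\delta}}.
\]
\end{theorem}

In particular, the new algorithm is a pool algorithm with pool size $n'$ and budget $L'$ that tolerates dropouts. The theorem also shows that the results below do not rest on giving the stream more reliable answers than the pool.

\section{Replacing a pool element by a stream element}\label{sec:tools}

Our stream algorithms keep a \emph{virtual pool} $x \in \cX^m$, made of elements that have already passed. To get an answer for index $i$, they replace $x_i$ by the current stream element, without changing the distribution of $x$. This section provides a way to do so, and a test for when it is feasible. Throughout Sections~\ref{sec:tools} and~\ref{sec:main} we fix $\epsilon \in (0,\frac12]$, and let
\[
\lambda := 10\log(2m/\epsilon), \qquad \eta := e^{-\lambda}, \qquad N \ge e^{12\lambda} \text{ an integer}.
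\]

\subsection{States and deficiency}

A \emph{state} $(F,u,E)$ describes what has been fixed about the virtual pool. Here $F \subseteq [m]$, $u \in \cX^F$, and $E \subseteq \cX^m$ is a set of pools that all have $x_F = u$. Let $\mu_u$ be the distribution in which $x_F = u$ and the other coordinates are i.i.d.\ from $\mu$. We require $\mu_u(E) > 0$. The \emph{law} of the state is $\nu := \mu_u(\cdot \mid E)$. The \emph{initial state} has $F = \emptyset$ and $E = \cX^m$.

Suppose that $x \sim \nu$, that $E$ is partitioned into finitely many cells, and that each cell comes with a set $B \subseteq [m] \setminus F$. By Fubini's theorem, conditioned on the cell $C$ of $x$ and on $x_B$, the pool $x$ has the law of the state
\begin{equation}\label{eq:reveal}
\big(F \cup B,\; x_{F \cup B},\; \{x' \in C \mid x'_B = x_B\}\big).
\end{equation}

A \emph{table} $V$ is an $m \times (N-1)$ array of i.i.d.\ draws from $\mu$. For $j \in \{0,\ldots,N-1\}^m$, let $x[V,j]$ be the pool whose $i$'th element is $x_i$ if $j_i = 0$, and is $V_{i,j_i}$ otherwise. Let $J_F$ be the set of vectors $j$ that are zero on $F$. For $C \subseteq \cX^m$, $F \subseteq [m]$ and $x \in C$, define
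\[
f(C,F,x,V) := \frac{|\{j \in J_F \mid x[V,j] \in C\}|}{|J_F|}, \qquad
d(C,F,x) := \E_V[-\log f(C,F,x,V)].
\]
We call $d$ the \emph{deficiency}. It measures how unlikely $x$ is to stay in $C$ when its elements outside $F$ are mixed with new ones. The vector $j = 0$ is always counted, so $N^{-m} \le f \le 1$. The deficiency depends only on those pools in $C$ that agree with $x$ on $F$, and it satisfies
\begin{equation}\label{eq:mono}
0 \le d(C,F,x) \le d(C',F,x) \qquad \text{for } x \in C' \subseteq C.
\end{equation}
The next lemma says that shrinking $C$ and enlarging $F$ rarely increases the deficiency by much.

\begin{lemma}\label{lem:def}
Let $(F_0,u,E)$ be a state with law $\nu$. For $C' \subseteq C \subseteq E$, $F_0 \subseteq F \subseteq F'$ and $t \ge 0$,
\[
\nu\big(\{x \in C' \mid d(C',F',x) > d(C,F,x) + t\}\big) \le e^{-t}\,\nu(C).
\]
\end{lemma}

\begin{proof}
We can generate $x \sim \mu_u$, together with the rows of $V$ outside $F$, as follows. Draw $x_F$. For each $i \notin F$, draw a list of $N$ i.i.d.\ elements and a uniformly random position in the list. Let $x_i$ be the element in that position, and let row $i$ of $V$ be the rest of the list.

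Condition on $x_F$ and on the lists. Then $f(C,F,x,V)$ is a constant, equal to the conditional probability that $x \in C$. Similarly, $f(C',F',x,V)$ is the probability that $x \in C'$, conditioned also on the positions chosen for $F' \setminus F$. Hence $\one[x \in C']/f(C',F',x,V)$ has conditional expectation at most $1$. By Jensen's inequality,
\[
\int_{C'} e^{d(C',F',x) - d(C,F,x)}\,d\mu_u(x) \le \E\left[\one[x \in C']\,\frac{f(C,F,x,V)}{f(C',F',x,V)}\right] \le \mu_u(C).
\]
Apply Markov's inequality and divide by $\mu_u(E)$.
\end{proof}

The deficiency depends on $\mu$, so our algorithms estimate it. An \emph{estimator} $\hat d$ consists of $\ceil{m^3\log^2 N}$ independent tables, which are read from the stream. Its value $\hat d(C,F,x)$ is the average of $-\log f(C,F,x,V)$ over these tables. It is \emph{accurate at} $(C,x)$ if $|\hat d(C,F,x) - d(C,F,x)| \le \lambda$ for all $F \subseteq [m]$. By Hoeffding's inequality, for every fixed $C$ and $x \in C$,
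\begin{equation}\label{eq:accurate}
\P[\hat d \text{ is not accurate at } (C,x)] \le 2^{m+1}e^{-2m\lambda^2} \le \eta.
\end{equation}
Once its tables are drawn, $\hat d$ is a fixed function, which can be evaluated on any pool without further observations. We call an index $i \notin F$ \emph{light} for $(C,F,x)$ if
\[
\hat d(C,F,x) - \hat d(C,F+i,x) \le \tfrac12\log N.
\]
Informally, this difference is about $\log N$ when $x_i$ has no substitute among $N-1$ new elements, and a light index is one that has many substitutes.

\subsection{Refreshing a light index}

Given $x \in C$ and a table $V$, a \emph{$(C,F)$-move} draws $j$ uniformly from $\{j \in J_F \mid x[V,j] \in C\}$, and replaces $x$ by $x[V,j]$. Let $T := \ceil{8m\lambda}$, and let $b := Tm(N-1)$ be the number of slots in $T$ tables. The procedure $\refresh$, given in \algref{refresh}, makes $T$ moves, and arranges for the element that ends up at index $i$ to be the current stream element.

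\begin{algorithm}[h]
\caption{$\refresh(C,F,i,x)$, for $x \in C$ and $i \notin F$}
\label{alg:refresh}
\begin{algorithmic}[1]
\REPEAT
\STATE Draw a slot $\tau$ uniformly from the $b$ slots of $T$ empty tables.
\STATE Fill the tables with the next $b$ stream elements, putting the last one in slot $\tau$.
\STATE Starting from $x$, make a $(C,F)$-move with each table in turn. Call the result $x'$.
\STATE Let $\tau'$ be the slot that $x'_i$ came from. If all moves had $j_i = 0$, let $\tau'$ be the first slot.
\UNTIL{$\tau' = \tau$}
\STATE If all moves in the last repetition had $j_i = 0$, report a \emph{miss}. Otherwise, select the current stream element, which is $x'_i$.
\STATE Return $x'$.
\end{algorithmic}
\end{algorithm}

We say that a call to $\refresh$ is \emph{slow} if it needs more than $\ceil{b\lambda}$ repetitions.

\begin{lemma}\label{lem:refresh}
Let $(F_0,u,E)$ be a state with law $\nu$, and let $C' \subseteq C \subseteq E$, $F \supseteq F_0$ and $i \notin F$. Fix an estimator under which $i$ is light for $(C,F,x)$ for all $x \in C'$. Let $W$ be the set of $x \in C'$ such that the estimator is not accurate at $(C,x)$. Draw $x \sim \nu$, and if $x \in C'$ replace it by $\refresh(C',F,i,x)$. Then:
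\begin{enumerate}[nosep]
\item The resulting pool has law $\nu$. A pool in $C'$ stays in $C'$, and keeps its elements in $F$.
\item The probability of a miss is at most $(T+1)\eta\,\nu(C) + T\nu(W)$.
\item A call is slow with probability at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each repetition, the tables and the moves are independent of $\tau$. So the event $\tau' = \tau$ has probability $1/b$, and is independent of them. This proves part 3. It also shows that the last repetition is distributed as $T$ moves with independent tables.

For part 1, generate $x$ and $V$ as in the proof of \lemref{def}. Conditioned on $x_F$, on the lists and on $x \in C'$, the vector of positions is uniform among those that give a pool in $C'$. A move redraws it uniformly from the same set. Hence each move preserves the restriction of $\nu$ to $C'$.

For part 2, let $C^*$ be the union of $W$ and $\{x \in C' \mid d(C',F,x) > d(C,F,x)+\lambda\}$. By \lemref{def}, $\nu(C^*) \le \nu(W) + \eta\,\nu(C)$. For $x \in C' \setminus C^*$, \eqref{mono} and lightness give
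\[
d(C',F,x) - d(C',F+i,x) \le d(C,F,x) + \lambda - d(C,F+i,x) \le \tfrac12\log N + 3\lambda \le \tfrac34\log N.
\]
Given $V$, a move from such an $x$ has $j_i = 0$ with probability
\[
\pi := \frac{f(C',F+i,x,V)}{N f(C',F,x,V)} \ge N^{-m},
\]
and so $\E_V[-\log\pi] \ge \frac14\log N$. By concavity, $1-e^{-t} \ge t/(2m\log N)$ for $t \in [0,m\log N]$. Therefore $\E_V[1-\pi] \ge 1/(8m)$.

By part 1, the probability that one of the $T$ moves starts in $C^*$ is at most $T\nu(C^*)$. The probability that all of them start in $C' \setminus C^*$ and have $j_i = 0$ is at most $(1-\frac{1}{8m})^T\nu(C') \le \eta\,\nu(C)$. Adding the two bounds proves part 2.
\end{proof}

We collect the arithmetic that we need in one lemma, which is proved in \appref{proofs}.

\begin{lemma}\label{lem:budget}
We have $\lambda \ge 13$, $2T+1 \le 17m\lambda$ and $40\lambda m^4\eta \le \epsilon/2$. An algorithm that reads one pool and at most $4m^3$ estimators, and makes at most $m$ calls to $\refresh$ with at most $\ceil{b\lambda}$ repetitions each, observes at most $N^3$ elements.
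\end{lemma}

\subsection{A polynomial stream for adversarial dropouts}

The direct way to use these tools is to follow the requests of $\cA_p$, refresh the light ones, and answer the others with $\bot$. The deficiency of the state typically grows by at most $\lambda$ per request, and falls by about $\frac12\log N$ at each request that is not light. Since it is never negative, few requests are dropped. The full proof is in \appref{proofs}.

\begin{theorem}\label{thm:adv}
For every pool algorithm $\cA_p$, $\delta \in (0,1)$ and $\epsilon \in (0,\frac12]$, there is a stream algorithm that selects at most $q$ elements, observes at most $(m/\epsilon)^{O(1/\delta)}$ elements, and has the following property. For every $\cD$, its output is within total variation distance $\epsilon$ of the transcript of $\cA_p$ on an i.i.d.\ pool, against some adversary that sees the pool, the seed and the past answers, and replaces at most $\delta q$ answers by $\bot$.
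\end{theorem}

\section{An emulation for random dropouts}\label{sec:main}

Tolerating an adversary is a strong demand, since the requests that are not light may be exactly the ones that matter. Our main theorem needs only independent dropouts.

\begin{theorem}\label{thm:main}
Let $\cA_p$ be a pool algorithm with pool size $m$ and budget $q$. Let $\delta \in (0,1)$, $\epsilon \in (0,\frac12]$ and $\gamma \in (0,1]$, and set
\[
\theta := \log\frac{1}{1-\delta}, \qquad k := \ceil{\frac{\log(6q^3/\epsilon)}{\theta}}.
\]
The stream algorithm $\adrop$ (\algref{drop}) $(\delta,\epsilon)$-emulates $\cA_p$, using only black-box access to it. It always selects at most $(1+\gamma)q$ elements, and observes at most $(m/\epsilon)^{O(k/\gamma)}$ elements. The constant in the exponent is absolute.
\end{theorem}

The algorithm works in $q$ rounds. In each round it serves a \emph{batch} of indices, made of the next request and of indices that are in danger of becoming too hard to refresh later (\secref{expose}). It decides on the dropouts first, and then finds an order for the batch in which every index that is not a dropout is light (\secref{peel}). We use the parameters
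\[
\kappa := 3\lambda + 2\lambda/\gamma, \qquad N := \ceil{e^{24k\lambda/\gamma}}.
\]

\subsection{Choosing a batch}\label{sec:expose}

Fix the seed of $\cA_p$, a state $(F,u,E)$, and a recorded answer for each index in $F$. A \emph{rule} is a map $\beta$ from $E$ to subsets of $[m] \setminus F$. To \emph{apply} it at $x$, we partition $E$ by the value of $\beta$, and pass to the state in \eqref{reveal} with $B = \beta(x)$. An \emph{exposure} at $x \in E$ consists of two steps, in which $E$ and $F$ always refer to the current state.

\begin{enumerate}
\item Apply the \emph{request rule}. For a pool $x'$, run $\cA_p$ on $x'$ with the recorded answers until it requests an index $i \notin F$, and return $\{i\}$. If it ends without such a request, return $\emptyset$.
\item Apply the \emph{closure rule} repeatedly, each time with a new estimator $\hat d$, and stop after the first application that returns $\emptyset$. For a pool $x'$, this rule returns the first non-empty $B \subseteq [m] \setminus F$, in some fixed order, such that
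\[
\hat d(E,F,x') - \hat d(E,F \cup B,x') > \kappa|B|.
\]
It returns $\emptyset$ if there is no such set.
\end{enumerate}

An exposure uses at most $m+1$ estimators, and it uses no new answers. Once these estimators are fixed, the set of indices that it adds to $F$ is a function of $x \in E$. We denote this set by $\batch(x)$.

The \emph{reference process} draws a seed, a pool $x$ and answers, as in a run of $\cA_p$ under dropout rate $\delta$. It starts from the initial state and makes $q$ rounds. In each round it performs an exposure at $x$ with independent estimators, and then records the answers of the batch. Its \emph{history} consists of the seed, the estimators used, the values of the rules, and the elements and recorded answers in $F$. The distribution of a recorded answer depends on $x$ only through an element that is already fixed. So by \eqref{reveal}, conditioned on the history, $x$ always has the law of the current state. By induction, after $r$ rounds the first $r$ requests of $\cA_p$ are in $F$. Hence after $q$ rounds, $x$ and the history determine the transcript of $\cA_p$.

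We say that $x$ is \emph{spread} in the state $(F,u,E)$ if
\begin{equation}\label{eq:spread}
d(E,F \cup B,x) \ge d(E,F,x) - (\kappa+3\lambda)|B| \qquad \text{for all } B \subseteq [m] \setminus F.
\end{equation}

\begin{lemma}\label{lem:expose}
In the reference process, with probability at least $1-12m^2\eta$, the pool is spread at the start of every round, and $|F| \le (1+\gamma)q$ at the end.
\end{lemma}

\begin{proof}
Consider an application of a rule, which returns $B$ and leads from $(F,u,E)$ to $(F',u',E')$. Write $\Delta = d(E,F,x)$ and $\Delta' = d(E',F',x)$. If $C_B$ is the set of pools in $E$ for which the rule returns $B$, then $\Delta' = d(C_B,F \cup B,x)$.

The request rule has at most $m+1$ values. By \lemref{def}, except with probability $(m+1)\eta$, it satisfies
\begin{equation}\label{eq:request}
\Delta' \le \Delta + \lambda.
\end{equation}
For the closure rule, we use \lemref{def} for each $B$, and \eqref{accurate}. Except with probability $\eta + \sum_B \eta^{\max(|B|,1)} \le 4m\eta$, the estimator is accurate at $(E,x)$, and
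\begin{equation}\label{eq:closure}
\Delta' \le d(E,F \cup B,x) + \lambda\max(|B|,1).
\end{equation}
There are at most $2q+m \le 3m$ applications in all. So with probability at least $1-12m^2\eta$ there are no exceptions, and we assume this from now on.

Each round has one application of the request rule, and one application of the closure rule that returns $\emptyset$. By \eqref{request} and \eqref{closure}, each of them increases the deficiency by at most $\lambda$. When the closure rule returns $B \ne \emptyset$, we have
\[
\Delta' \le \Delta - \kappa|B| + 2\lambda + \lambda|B| \le \Delta - 2\lambda|B|/\gamma.
\]
The deficiency starts at zero and is never negative. Hence the closure rule adds at most $\gamma q$ indices over the whole process. The request rule adds at most $q$.

Every pool is spread in the initial state. Now consider the last application in a round, for which $F' = F$ and no set passes the test. For every non-empty $B \subseteq [m] \setminus F$, we get from \eqref{mono}, accuracy and \eqref{closure} that
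\[
d(E',F \cup B,x) \ge d(E,F \cup B,x) \ge \Delta - \kappa|B| - 2\lambda \ge \Delta' - \kappa|B| - 3\lambda.
\]
Thus $x$ is spread at the start of the next round.
\end{proof}

\subsection{Ordering the batch}\label{sec:peel}

Fix the state $(F,u,E)$ at the start of a round, its law $\nu$, and the map $\batch$. Give each index $i \in [m]$ an independent clock, which rings at an exponential time $\xi_i$ with mean $1$. Let $z_1,\ldots,z_m$ be the indices in the order in which they ring, and let
\[
Z := \{i \in [m] \mid \xi_i \le \theta\} = \{z_1,\ldots,z_{|Z|}\}.
\]
Each index is in $Z$ independently with probability $\delta$. These will be the dropouts of the round.

We construct the order backwards, by taking the batch apart. As long as the remaining set has a light index, we remove it. When it has none, we wait for the clock of one of its members to ring, and remove that member. Whether an index is light depends on which other pools have reached the same set. Therefore the process, given in \algref{peel}, is defined for all pools in $E$ together. It uses independent estimators $\hat d_{s,\ell}$, for $0 \le s \le m$ and $\ell \in [m]$.

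\begin{algorithm}[h]
\caption{Peeling}
\label{alg:peel}
\begin{algorithmic}[1]
\FOR{$s = 0,\ldots,m$ (\emph{phase} $s$)}
\STATE If $s = 0$, assign to each $x \in E$ the set $\batch(x)$.
\STATE If $s > 0$, assign $A - z_s$ to each $x$ whose current set $A$ contains $z_s$. Call this a \emph{hit}.
\FOR{$\ell = m,\ldots,1$ (\emph{stage} $(s,\ell)$)}
\FOR{each $A \subseteq [m] \setminus F$ of size $\ell$}
\STATE Let $C_{s,A}$ be the set of pools that were assigned $A$ during phase $s$.
\STATE For $i \in A$, let $C_{s,A,i}$ be the set of $x \in C_{s,A}$ such that $i$ is the smallest member of $A$ that is light for $(C_{s,A},\,F \cup (A-i),\,x)$ under $\hat d_{s,\ell}$.
\STATE For $i \in A$, assign $A-i$ to each $x \in C_{s,A,i}$.
\ENDFOR
\ENDFOR
\STATE Let $C_{s,\emptyset}$ be the set of pools that were assigned $\emptyset$ during phase $s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Phases $0,\ldots,s$ depend on the clocks only through $z_1,\ldots,z_s$. After phase $0$, the set of a pool changes only in phases in which that pool is hit. Let $W_{s,A}$, for $A \neq \emptyset$, be the set of $x \in C_{s,A}$ such that $\hat d_{s,|A|}$ is not accurate at $(C_{s,A},x)$. Each pool is assigned at most $m+1$ sets, and $C_{s,A}$ does not depend on $\hat d_{s,|A|}$. Using \eqref{accurate}, we get
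\begin{equation}\label{eq:sums}
\sum_{s,A}\nu(C_{s,A}) \le m+1, \qquad \E\Big[\sum_{s,A}\nu(W_{s,A})\Big] \le (m+1)\eta.
\end{equation}
The following lemma is the core of the proof. It shows that the clocks in $Z$ suffice to take the whole batch apart.

\begin{lemma}\label{lem:peel}
Let $x \sim \nu$ be independent of the clocks and of the estimators $\hat d_{s,\ell}$. The probability that $x$ is spread, $|\batch(x)| \le 2q$, and the set of $x$ is non-empty after phase $|Z|$, is at most $12m^3\eta + 3q^2e^{-k\theta}$.
\end{lemma}

\begin{proof}
Let $\batch(x) = A_0 \supset A_1 \supset \cdots \supset A_n = \emptyset$ be the sets assigned to $x$ over all the phases. Let $s_j$ be the phase in which $A_j$ is assigned, and denote
\[
C_j := C_{s_j,A_j}, \qquad \Phi_j := d(C_j,F \cup A_j,x).
\]
Call $x$ \emph{regular} if the following conditions hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For all $j < n$, $x \notin W_{s_j,A_j}$.
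\item For all $j < n$ and $G \in \{A_j,A_{j+1}\}$, $\;d(C_j \cap C_{j+1},F \cup G,x) \le \Phi_{j+1} + \lambda$.
\item $\Phi_n \le d(E,F,x) + \lambda$.
\end{enumerate}
We proceed in three claims.

\textbf{Claim 1:} \emph{$x$ is regular with probability at least $1-12m^3\eta$.}
By \eqref{sums}, (a) fails with probability at most $(m+1)\eta$. The same bound holds for (c), by \lemref{def} applied to each $C_{s,\emptyset} \subseteq E$. For (b), fix $(s',A')$. There are at most $m(m+1)$ pairs $(s,A)$ in which $A$ adds one index to $A'$, and two choices of $G \in \{A,A'\}$. For each of them, apply \lemref{def} to $C_{s,A} \cap C_{s',A'} \subseteq C_{s',A'}$ and $F \cup A' \subseteq F \cup G$. Summing over $(s',A')$ using \eqref{sums}, we find that (b) fails with probability at most $2m(m+1)^2\eta$. The three bounds add up to at most $12m^3\eta$.

\textbf{Claim 2:} \emph{If $x$ is regular and spread, then for each $j < n$, at most $|A_j|/k$ of the removals that lead from $A_j$ to $\emptyset$ are hits.}
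By (b) and \eqref{mono},
\[
\Phi_{j+1} \ge d(C_j,F \cup G,x) - \lambda \qquad \text{for } G \in \{A_j,A_{j+1}\}.
\]
Taking $G = A_j$ shows that $\Phi_{j+1} \ge \Phi_j - \lambda$ at every removal. If the removal is a hit, then no member of $A_j$ was found light in phase $s_j$. Taking $G = A_{j+1}$ and using (a), we then get
\[
\Phi_{j+1} \ge \Phi_j + \tfrac12\log N - 3\lambda.
\]
So if $h$ of the $|A_j|$ removals after $A_j$ are hits, then $\Phi_n - \Phi_j \ge \frac{h}{2}\log N - 3\lambda|A_j|$. On the other hand, by \eqref{mono}, \eqref{spread} and (c),
\[
\Phi_j \ge d(E,F \cup A_j,x) \ge d(E,F,x) - (\kappa+3\lambda)|A_j| \ge \Phi_n - (\kappa+4\lambda)|A_j|.
\]
Therefore $\frac{h}{2}\log N \le (\kappa+7\lambda)|A_j| \le 12\lambda|A_j|/\gamma$. The claim follows, since $\log N \ge 24k\lambda/\gamma$.

\textbf{Claim 3:} \emph{The probability that $x$ is regular and the event in the lemma occurs is at most $3q^2e^{-k\theta}$.}
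Condition on $x$ and on the estimators, so that only the clocks are random. Let $H$ be the total number of hits of $x$, let $t_1 < \cdots < t_H$ be their times, and let $t_0 = 0$. Let $\alpha_l$ be the size of the set of $x$ just before hit $l$. This set is determined by the rings up to time $t_{l-1}$, and none of its members has rung by then. Since the clocks are memoryless, $\zeta_l := \alpha_l(t_l - t_{l-1})$ is exponential with mean $1$, conditioned on the past. We extend $\zeta_1,\ldots,\zeta_H$ by independent exponentials to an infinite i.i.d.\ sequence.

The set of $x$ is non-empty after phase $|Z|$ only if $t_H > \theta$. On the event in the claim we have $H \le 2q$, and by Claim 2, $\alpha_l \ge k(H-l+1)$ for all $l \le H$. Hence
\[
k\theta < k\,t_H = k\sum_{l=1}^H \frac{\zeta_l}{\alpha_l} \le \sum_{l=1}^H \frac{\zeta_l}{H-l+1}.
\]
For a fixed integer $h$, the sum $\sum_{l=1}^h \zeta_l/(h-l+1)$ is distributed as the maximum of $h$ independent exponentials with mean $1$. So it exceeds $k\theta$ with probability at most $he^{-k\theta}$. A union bound over $h \in [2q]$ proves the claim, and with Claim 1, the lemma.
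\end{proof}

\subsection{The stream algorithm}

$\adrop$, given in \algref{drop}, runs the peeling in reverse. Wherever a light index was removed, it refreshes that index. Wherever an index was removed by a hit, there is nothing to do, because that index is a dropout. A refresh may change the part of the batch that has not been reached yet. This is harmless, since it preserves both the part that has been reached and the distribution of the pool.

\begin{algorithm}[h]
\caption{Algorithm $\adrop$}
\label{alg:drop}
\begin{algorithmic}[1]
\REQUIRE Pool size $m$, budget $q$, parameters $\delta,\epsilon,\gamma$, black-box pool algorithm $\cA_p$.
\STATE Draw a seed for $\cA_p$. Let $x$ be the first $m$ stream elements. Start in the initial state.
\FOR{$r = 1,\ldots,q$}
\STATE Read $m+1$ estimators for the exposure and $m(m+1)$ for the peeling, and draw new clocks. These define $\batch$, $Z$ and the sets $C_{s,A,i}$.
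\STATE If the set of $x$ after phase $|Z|$ is non-empty, declare failure. \label{step:empty}
\FOR{$s = |Z|,\ldots,0$, and for each $s$, $\ell = 1,\ldots,m$} \label{step:loop}
\STATE If $x \in C_{s,A,i}$ for some $A$ of size $\ell$ and $i \in A$, then\\ $x \leftarrow \refresh(C_{s,A,i},\,F \cup (A-i),\,i,\,x)$.
\ENDFOR
\STATE For each $i \in \batch(x)$, let $a_i$ be $\bot$ if $i \in Z$, and the response of $x_i$ otherwise. \label{step:record}
\STATE Update the state by an exposure at $x$, and then record these answers.
\ENDFOR
\STATE Output the transcript of $\cA_p$ on $x$ with the recorded answers.
\end{algorithmic}
At any point, declare failure instead of continuing a slow call to $\refresh$, continuing after a miss, or making more than $(1+\gamma)q$ selections.
\end{algorithm}

The sets of pools in the algorithm need not be stored. Their definitions involve only the estimators, and not $\mu$. Unfolding these definitions decides membership with finitely many runs of $\cA_p$, on pools made of observed elements.

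\begin{proof}[Proof of \thmref{main}]
We analyze a relaxed version of $\adrop$, which never declares failure, and which in step~\ref{step:record} is told the response of $x_i$ even if it did not select it. We show that its output has exactly the right distribution, that it needs no such help unless a condition for failure is met, and that failure is rare.

\textbf{The output distribution.} We show by induction that after each round, the history and $x$ have the same joint distribution as in the reference process. Here the history includes neither the clocks nor the estimators of the peeling.

At the start of a round, $x$ has law $\nu$ conditioned on the history. The new estimators and clocks are independent of both, and we condition on them too. For a fixed $(s,\ell)$, the sets $C_{s,A,i}$ with $|A| = \ell$ are disjoint. So by part 1 of \lemref{refresh}, each iteration of the loop in step~\ref{step:loop} preserves $\nu$. Thus at the end of the loop $x$ still has law $\nu$, and given the history it is independent of the new estimators and the clocks. It follows that the exposure is distributed as in the reference process, and that $Z$ is independent of the history, of $x$ and of the exposure. No response of an element outside $F$ has been used so far, because the algorithm uses a response only when it reaches step~\ref{step:record}. Conditioned on all of the above, the new answers are therefore independent, and $a_i$ is $\bot$ with probability $\delta$, and is otherwise drawn from $\cD$ given $x_i$. This completes the induction. In particular, the output is distributed as the transcript of $\cA_p$ under dropout rate $\delta$.

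\textbf{The selections.} The loop goes through the stages of phases $|Z|,\ldots,0$ in reverse. At each point of the loop, let $I$ be the set that \algref{peel} holds for the current pool $x$ at the corresponding point of the peeling. Consider the iteration for stage $(s,\ell)$. If $x$ is in none of the sets $C_{s,A,i}$ with $|A| = \ell$, then $x$ and $I$ do not change. If $x \in C_{s,A,i}$, then $I = A-i$ before the iteration. The refreshed pool is also in $C_{s,A,i}$, so $I = A$ after it. The elements in $F \cup (A-i)$ are kept, and unless there is a miss, the new $x_i$ is selected. When we pass from phase $s$ to phase $s-1$, the only index that can join $I$ is $z_s$, which is in $Z$.

So $I$ only grows, and it ends as $\batch(x)$. Each call to $\refresh$ adds an index to $I$. Hence the total number of calls over all rounds, and the total number of selections, are at most the final value of $|F|$. Moreover, if $I$ starts empty and there is no miss, then all the elements at indices in $\batch(x) \setminus Z$ have been selected. Thus, until it declares failure, $\adrop$ is a legal stream algorithm that agrees with the relaxed version.

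\textbf{The probability of failure.} We bound the probability of each condition for failure in the relaxed version.
\begin{itemize}
\item \emph{Step~\ref{step:empty}.} At this step, the history, $x$ and the estimators for the exposure are distributed as in the reference process. By \lemref{expose} and \lemref{peel}, the probability of failure here is at most $24m^3\eta + 3q^2e^{-k\theta}$ per round.
\item \emph{A miss.} Before each iteration, $x$ has law $\nu$. Apply part 2 of \lemref{refresh} to each $C_{s,A,i} \subseteq C_{s,A}$, and sum using \eqref{sums}. The probability of a miss is at most $(m+1)\big((T+1)m+T\big)\eta \le 34\lambda m^3\eta$ per round.
\item \emph{A slow call.} There are at most $m$ calls, so this has probability at most $m\eta$.
\item \emph{Too many selections.} By \lemref{expose}, this has probability at most $12m^2\eta$.
\end{itemize}
By \lemref{budget} and the choice of $k$, the total is at most $40\lambda m^4\eta + 3q^3e^{-k\theta} \le \epsilon$. Hence $\adrop$ $(\delta,\epsilon)$-emulates $\cA_p$. It reads at most $q(m+1)^2 \le 4m^3$ estimators, so by \lemref{budget} it observes at most $N^3 = (m/\epsilon)^{O(k/\gamma)}$ elements.
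\end{proof}

Theorems~\ref{thm:simple} and~\ref{thm:main} combine into a characterization. A \emph{task} specifies a family of source distributions, and a set of acceptable outputs for each of them. An algorithm solves it with probability $p$ if, for each distribution in the family, its output is acceptable with probability at least $p$.

\begin{corollary}\label{cor:equiv}
Fix $\delta \in (0,1)$ and $\epsilon \in (0,\frac12]$, and consider any task.
\begin{enumerate}[nosep]
\item If a pool algorithm with pool size $m$ and budget $q \ge 2$ solves it with probability $p$ under dropout rate $\delta$, then a stream algorithm solves it with probability $p-\epsilon$, using $m^{O(\log q)}$ observations and at most $1.01q$ selections.
\item If a stream algorithm solves it with probability $p$, using $n$ observations and $q \ge 1$ selections, then a pool algorithm with pool size $O(n)$ and budget $O(q)$ solves it with probability $p-\epsilon$ under dropout rate $\delta$.
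\end{enumerate}
\end{corollary}

\subsection{A lower bound for the stream length}\label{sec:lower}

We now show that the exponent in \thmref{main} has the right order. The pool algorithm finds many disjoint groups of $r$ elements that satisfy a rare relation. If $r$ is somewhat smaller than $k$, then some group is likely enough to escape the dropouts, and the stream algorithm must wait for the last member of that group. The proof is in \appref{proofs}.

\begin{theorem}\label{thm:lower}
Let $\delta \in [0,1)$ and $1 \le r \le q \le m/2$. Denote $w := \floor{m/q}$ and $\rho := \floor{q/r}(1-\delta)^r$. There is a pool algorithm $\cA_p$ with pool size $m$ and budget $q$ such that the following hold for every stream algorithm $\cA_s$ with at most $n$ observations and at most $L \ge 1$ selections.
\begin{enumerate}[nosep]
\item If $0 < \epsilon \le \min(\rho,1)/8$ and $\cA_s$ $(\delta,\epsilon)$-emulates $\cA_p$, then $n \ge \epsilon w^r/L^{r-1}$.
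\item If $\rho \ge 5$, there is a task with binary responses that $\cA_p$ solves with probability $0.9$ under dropout rate $\delta$, and that $\cA_s$ solves with probability $2/3$ only if $n \ge w^r/(6 \cdot 2^L)$.
\end{enumerate}
\end{theorem}

Suppose that $q,L \le m^{1/3}$ and $\epsilon \le 1/32$, so that the bound in part 1 is at least $\epsilon(m^{1/3}/2)^r$. For $\delta = 0$ we can take $r = q$. Thus without dropouts, the stream length remains exponential in $q$, despite the approximation and the extra selections.

For $\delta > 0$ and $9 \le k \le \sqrt q$, we can take $r = \floor{(k-1)/8}$. Indeed, in this case $\rho \ge \frac12\sqrt q\,(\epsilon/6q^3)^{1/8} \ge 8\epsilon$. In particular, for fixed $\delta,\epsilon,\gamma$ and $2q \le m^{1/3}$, the worst-case stream length is $m^{\Theta(\log q)}$ as $q$ grows. Part 2, with $m \ge 2^q$ and $L = O(q)$, shows that the length $m^{O(\log q)}$ in Corollary~\ref{cor:equiv} cannot be improved by giving up on emulation and solving the task in another way.

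\section{Active Learning for Binary Classification}\label{sec:active}

Let $\cY = \{0,1\}$ and let $\cH$ be a hypothesis class. The error of a classifier $h$ is $\err_\cD(h) := \P_\cD[h(X) \ne Y]$, and its excess error is $\err_\cD(h) - \inf_{h' \in \cH}\err_\cD(h')$. Let $\cD_\delta$ be the distribution obtained from $\cD$ by flipping the label with probability $\delta/2$. The next theorem concerns ordinary pool learners, whose requests are always answered.

\begin{theorem}\label{thm:active}
Let $\cA_p$ be a pool-based learner that uses $m$ unlabeled examples and $q$ labels, and let $\delta,\epsilon,\gamma,k$ be as in \thmref{main}. There is a stream-based learner that uses at most $(m/\epsilon)^{O(k/\gamma)}$ unlabeled examples and $(1+\gamma)q$ labels, such that the following holds for all $\cH$, $\cD$, $\alpha$ and $p$. If $\cA_p$ has excess error at most $(1-\delta)\alpha$ on $\cD_\delta$ with probability $p$, then the stream learner has excess error at most $\alpha$ on $\cD$ with probability at least $p-\epsilon$.
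\end{theorem}

\begin{proof}
Let $\cA'_p$ run $\cA_p$, and replace each answer $\bot$ by an independent fair bit. Under dropout rate $\delta$, the output of $\cA'_p$ on $\cD$ is distributed as the output of $\cA_p$ on $\cD_\delta$. Apply \thmref{main} to $\cA'_p$. Since $\err_{\cD_\delta}(h) = \delta/2 + (1-\delta)\err_\cD(h)$ for every $h$, the excess error on $\cD_\delta$ is $1-\delta$ times the excess error on $\cD$.
\end{proof}

Let $g(x) := \E[2Y-1 \mid X = x]$. Passing from $\cD$ to $\cD_\delta$ multiplies $g$ by $1-\delta$, and keeps the marginal and the Bayes classifier. So the standard noise models are preserved, up to a small change in their parameters. Fix any class $\cH$ and any family of marginals, possibly a single one, and take $\delta = \epsilon = \gamma = 0.01$. In each of the following cases, a pool learner with $m$ examples and $q \ge 2$ labels yields a stream learner with $m^{O(\log q)}$ examples and $1.01q$ labels. Its excess error is larger by a factor of at most $1/0.99$, and its confidence is smaller by at most $0.01$.
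\begin{itemize}
\item \emph{Agnostic learning.} If the pool learner succeeds for all conditional distributions of the label, then so does the stream learner.
\item \emph{Massart and Tsybakov noise.} Here the Bayes classifier is in $\cH$, and either $|g| \ge c$, or $\P[|g(X)| \le t] \le (t/c)^{a}$ for all $t > 0$. A pool learner for the parameter $0.99c$ gives a stream learner for the parameter $c$, with the same exponent $a$.
\item \emph{The realizable case.} A pool learner that tolerates random classification noise of rate $0.005$ gives a stream learner for noiseless labels.
\end{itemize}

For instance, suppose that a noise-tolerant pool learner reaches excess error $\alpha$ with $\mathrm{poly}(1/\alpha)$ examples and $\mathrm{polylog}(1/\alpha)$ labels. Then a stream of length $(1/\alpha)^{O(\log\log(1/\alpha))}$ gives the same exponential saving in labels.

\section{Conclusions}\label{sec:conclusion}

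The exponential cost of moving from a pool to a stream is caused by pool algorithms that rely on getting almost all of their answers. Under any constant rate of random dropouts, the worst-case cost is $m^{\Theta(\log q)}$. Several questions remain. Our emulation runs the pool algorithm a very large number of times, and it would be useful to identify classes of pool algorithms for which the moves and the tests can be computed efficiently. We have not optimized the constant in the exponent, and we do not know whether the factor $1/\gamma$ in it is needed. Finally, our lower bounds do not apply to the noise models of \secref{active}, where a polynomial stream might suffice with the same number of labels.

\appendix
\section{Additional Proofs}\label{ap:proofs}

\begin{proof}[Proof of \thmref{simple}]
Before each element, save the configuration of $\cA_s$, and then show it the element. If it selects the element, do the same, and restore the saved configuration if there is no answer. If it does not select the element, restore the saved configuration with probability $\delta$. In both cases the step is undone with probability $\delta$, independently of the element, of its response and of the decision of $\cA_s$. So the steps that are not undone form an ordinary run of $\cA_s$.

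More than $n'$ observations are needed only if at most $n$ of the first $n'$ steps are kept. The number of kept steps is binomial, with mean at least $2n+8\log(2/\epsilon)$. By the Chernoff bound, this has probability at most $\epsilon/2$. The same argument applies to the first $L'$ selections. Stopping at these limits therefore changes the output with probability at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of \lemref{budget}]
Since $2m/\epsilon \ge 4$, we have $13 \le \lambda \le 4(2m/\epsilon)$. Hence $2T+1 \le 16m\lambda+3 \le 17m\lambda$, and $40\lambda m^4\eta \le 160m^4(\epsilon/2m)^9 \le \epsilon/2$. An estimator has at most $m^3N$ tables, and so at most $m^4N^2$ elements. Also, $b \le 9\lambda m^2N$. The number of observed elements is thus at most
\[
m + 4m^7N^2 + 2m\lambda b^2 \le 167\lambda^3m^7N^2 \le N^3,
\]
where we used $m \le e^{\lambda/10}$ and $N \ge e^{12\lambda}$.
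\end{proof}

\begin{proof}[Proof of \thmref{adv}]
Let $N = \ceil{e^{12\lambda/\delta}}$. The stream algorithm draws a seed, lets $x$ be the first $m$ stream elements, and starts in the initial state. It maintains that on all pools in $E$, $\cA_p$ has made the same requests so far, and that $F$ is the set of these requests.

In each of $q$ rounds it reads a new estimator, and partitions $E$ into cells $C_{i,c}$. A pool $x'$ is in $C_{i,1}$ if the next request of $\cA_p$ on $x'$ is $i$, and $i$ is light for $(E,F,x')$. It is in $C_{i,0}$ if the next request is $i$, and $i$ is not light. If $x \in C_{i,1}$, the algorithm sets $x \leftarrow \refresh(C_{i,1},F,i,x)$, and answers with the response of $x_i$. If $x \in C_{i,0}$, it answers $\bot$. It then passes to the state in \eqref{reveal}, for the cell of $x$ and $B = \{i\}$. It declares failure on a miss or on a slow call. By \lemref{refresh} and \eqref{accurate}, this has probability at most $\big((T+1)m+T+1\big)\eta \le 17\lambda m^2\eta$ per round.

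Compare this with the process that makes the same decisions on a fixed i.i.d.\ pool, without refreshing, and reads the responses directly. In that process $x$ has the law of the current state, conditioned on the past estimators, cells, fixed elements and answers. Refreshing preserves this law. So by the induction in the proof of \thmref{main}, the two transcripts can be coupled to agree unless the stream algorithm declares failure.

It remains to count the answers $\bot$ in the process with the fixed pool. By \lemref{def} and \eqref{accurate}, except with probability $(4m+1)\eta$ per round, the estimator is accurate at $(E,x)$, and the deficiency in the new state satisfies
\[
d(C_{i,c},F+i,x) \le \lambda + \min\{d(E,F,x),\,d(E,F+i,x)\}.
\]
Then the deficiency grows by at most $\lambda$ if $c = 1$, and falls by at least $\frac12\log N - 3\lambda$ if $c = 0$. It starts at zero and is never negative, so at most $6\lambda q/\log N \le \delta q$ rounds have $c = 0$. Let the adversary follow this process, except that it stops dropping answers after $\floor{\delta q}$ of them. The total variation distance is at most $q(17\lambda m^2+4m+1)\eta$. \lemref{budget} shows that this is at most $\epsilon$, and that at most $N^3$ elements are observed.
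\end{proof}

\begin{proof}[Proof of \thmref{lower}]
Let $\mu$ be uniform over $\cX = \mathbb{F}_2^t$, where $2^t \le w^r < 2^{t+1}$, and fix a non-zero $x^* \in \cX$. The algorithm $\cA_p$ forms $\floor{q/r}$ disjoint groups of indices, each made of $r$ blocks of size $w$. In each group it looks for a \emph{solution}, that is, $r$ elements, one from each block, whose sum is $x^*$. It requests one solution from each group that has one, and spends the rest of its budget arbitrarily.

The $w^r$ sums in a group are uniform and pairwise independent. So the number of solutions has mean $M = w^r/2^t \ge 1$ and second moment at most $M^2+M$, and it is positive with probability at least $M/(M+1) \ge \frac12$. The groups are independent. Therefore, with probability at least $1-e^{-\rho/2}$, all the $r$ requests of some solution are answered.

For part 1, this probability is at least $1-e^{-4\epsilon} \ge 3\epsilon$. Hence with probability at least $2\epsilon$, $\cA_s$ selects $r$ stream elements whose sum is $x^*$. At each point in the stream, at most $L^{r-1}$ values complete such a sum with $r-1$ of the elements selected so far, and the next element is uniform. So $2\epsilon \le nL^{r-1}/2^t \le 2nL^{r-1}/w^r$.

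For part 2, let the response of $x$ be the inner product $\langle v,x\rangle$ over $\mathbb{F}_2$, for an unknown $v \in \cX$. The task is to output $\langle v,x^*\rangle$. The pool algorithm adds up the responses of a fully answered solution, and succeeds with probability at least $1-e^{-5/2} \ge 0.9$.

Now run $\cA_s$ with a uniformly random $v$. Unless $x^*$ is in the span of the selected elements, $\langle v,x^*\rangle$ is a fair bit conditioned on all that $\cA_s$ has seen. So if $\cA_s$ succeeds with probability $2/3$, then $x^*$ enters the span with probability at least $1/3$. At each point before this happens, at most $2^L$ values of the next element would bring $x^*$ into the span. Hence $1/3 \le n2^L/2^t \le 2n2^L/w^r$.
\end{proof}

\end{document}
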